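# The Reach of Position Coupling: Stable Fixed-Precision Transformers Length-Generalize in Every Base Exactly on Piecewise-Affine Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Position coupling gives digits of equal significance the same position ID, and it lets Transformers extrapolate on addition and on multiplication by a two-digit number. We ask how much more arithmetic it can deliver without a scratchpad. We study decoder-only Transformers of any fixed depth that have fixed-precision activations and see position IDs through clipped offsets and a periodic embedding. Such a model is *stable* if small perturbations of its attention scores never change its answers.

We prove that a function $f:\mathbb N^k\to\mathbb N$ is computed at all lengths, in every base, by stable models **if and only if** it is affine with integer coefficients on each of finitely many rational polyhedra. Two coprime bases already force this form, and four layers always suffice. We also determine the exact class for any two multiplicatively independent bases. In a single base, the input–output relation of a stable model is regular, which excludes multiplication, division, gcd and square roots.

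Finally, we drop stability and allow a different model of bounded size, with its own alignment of IDs, at each length. A function computed in two independent bases must still have boundedly many affine pieces outside an $\varepsilon$ fraction of the inputs of each length.

## 1 Introduction

Transformers trained on short arithmetic problems usually fail on longer ones. Cho et al. (2024) and McLeish et al. (2024) showed that the position IDs are a large part of the difficulty. When digits of equal significance share an ID, a model trained on 30-digit additions can handle 200 digits. Cho et al. call this *position coupling*. They apply it to addition, addition of three numbers and $N\times2$ multiplication, and they construct Transformers for the first and last of these tasks.

General multiplication has resisted the method. Extrapolation in both operands was obtained by adding a scratchpad and several levels of IDs (Cho et al., 2025). Results about individual tasks cannot tell us whether a deeper model or another alignment would have been enough. We therefore ask: *which arithmetic functions can a single Transformer with coupled positions compute at all lengths?*

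Our starting point is that an arithmetic task is a function of numbers, while a Transformer works on numerals. Nothing in the successful constructions depends on the base being ten. We show that independence of the base is a very strong constraint. For the stable models defined below, it leaves exactly the functions built from integer constants, addition, subtraction and comparisons.

### 1.1 Summary of Contributions

All results concern the fixed-precision, scratchpad-free model of Section 2.

- We characterize the functions that stable coupled Transformers solve in two multiplicatively independent bases (Theorem 3.1), and hence in every base (Corollary 3.2).
- We construct a stable 4-layer Transformer for each of these functions (Theorem 3.3). Further depth adds no base-independent task.
- We prove that the transcripts of a stable model, read in order of significance, form a regular language (Theorem 3.4). This gives impossibility results in each single base (Corollary 3.5). It also gives a computable training length that certifies correctness at all lengths (Corollary 3.6).
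- We prove a weaker form of piecewise affinity without stability, for models of bounded size with arbitrary directions and offsets of the IDs (Theorem 4.1). One part of this result also tolerates errors.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, and intervals consist of integers. Bases $a,b\ge2$ are *independent* if $a^i\ne b^j$ for all $i,j\ge1$. Appendix A gives background and related work.

### 2.1 Data Formats

A task is a function $f:\mathbb N^k\to\mathbb N$. In base $b$, a *prompt* of length $n\ge1$ has the form
$$\mathtt{BOS}\;A_1\,\mathtt{,}\,A_2\,\mathtt{,}\,\cdots\,\mathtt{,}\,A_k\;\mathtt{=}$$
where $A_t$ is the zero-padded $n$-digit numeral of $x_t<b^n$.

**Response.** The response lists the digits of $f(x)$ from the least significant one, padded with zeros to $m(n)$ digits, and ends with $\mathtt{EOS}$. The function $m$ is arbitrary.

**Coupled positions.** A digit of weight $b^i$ lies in *column* $i$. The non-digit tokens of the prompt lie in column $-1$, and $\mathtt{EOS}$ lies in column $m(n)$. Up to the starting ID and a sign, columns are the position IDs of Cho et al. Their separate ID for $\mathtt{BOS}$ is covered as well, because the scores below may ignore the column of that token.

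### 2.2 Transformers with Coupled Positions

A learned position table has finitely many entries, so a statement about all lengths needs a limiting model. We use the local and periodic positional terms of Huang et al. (2025), applied to coupled IDs. Following Yang et al. (2025), we round activations but keep the sums inside attention exact.

A *coupled Transformer* has a finite set $\Sigma$ of token states, a radius $r\ge1$, a period $\pi\ge1$, and $L$ layers of $H$ heads. The initial state of a token depends on the token and on its column modulo $\pi$. The offset $\Delta_{ij}$ is the column of token $j$ minus that of token $i$. It is replaced by $+\infty$ or $-\infty$ when its absolute value exceeds $r$.

Given states $z_j\in\Sigma$, a head computes
$$
w_{ij}=\alpha(z_i,z_j,\Delta_{ij})\,n^{\gamma(z_i,z_j,\Delta_{ij})},
\qquad
o_i=\operatorname{round}\!\left(\frac{\sum_{j\le i}w_{ij}\,v(z_j)}{\sum_{j\le i}w_{ij}}\right).
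\tag{1}
$$
Here $\alpha\ge0$, $\gamma$ and $v$ are arbitrary real functions, $\operatorname{round}$ is a step function with finitely many thresholds, and $0/0=0$. Ordinary softmax has $\gamma=0$, and scores scaled by $\log n$ give $\gamma\ne0$. A vector-valued head counts as several heads.

The next state of token $i$ is an arbitrary function of $z_i$ and its head outputs. This function absorbs residual connections, normalization and the feed-forward network. The final state determines the predicted token, which is a digit or $\mathtt{EOS}$.

The *size* of the model is the largest of $|\Sigma|,r,\pi,L,H$ and the number of thresholds. The model *solves $f$ in base $b$* if greedy decoding gives the correct response to every prompt of every length.

**Definition 2.1.** A coupled Transformer is *$\eta$-stable* if its response to every prompt is unchanged when each weight $w_{ij}$, in each head and layer, is multiplied by its own real factor between $e^{-\eta}$ and $e^\eta$. It is *stable* if this holds for some $\eta>0$.

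Stability is natural for position coupling. Distant IDs never occur together in short training examples, so a learned solution has no reason to get their scores exactly right. Stability does exclude algorithms that depend on exact counts, and Section 4 treats those.

## 3 Characterizing the Tasks That Position Coupling Solves

Call $f$ *$q$-piecewise affine* if $\mathbb N^k$ has a finite partition into cells with two properties:

- Each cell is defined by finitely many integer linear inequalities and a value of $x\bmod q$.
- On each cell, $qf(x)=\lambda\cdot x+\lambda_0$ for some $\lambda\in\mathbb Z^k$ and $\lambda_0\in\mathbb Z$.

**Theorem 3.1.** *Let $a,b$ be independent bases and let $f:\mathbb N^k\to\mathbb N$. The following are equivalent.*

1. *In each of the bases $a$ and $b$, some stable coupled Transformer solves $f$.*
2. *The function $f$ is $q$-piecewise affine for some $q$ dividing a power of $\gcd(a,b)$.*
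3. *In each of the two bases, some stable coupled Transformer of depth 4 solves $f$.*

The proof is in Appendix E. For coprime bases the theorem forces $q=1$, which gives the following.

**Corollary 3.2.** *Stable coupled Transformers solve $f$ in every base if and only if they solve it in two coprime bases, if and only if $f$ is 1-piecewise affine.*

The class contains sums of a fixed number of operands, $|x-y|$, maxima and medians. It also contains $x\cdot\min(y,99)$, which is $N\times2$ multiplication and has 100 affine pieces. For bases 2 and 10, the class additionally allows residues and quotients by powers of two.

### 3.1 Four Layers Solve Every Piecewise-Affine Task

**Theorem 3.3.** *If $f$ is $q$-piecewise affine and $q$ divides a power of $b$, then a stable coupled Transformer of depth 4 solves $f$ in base $b$. It has strictly positive attention weights, $\pi=1$, and $m(n)=n+O(1)$.*

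Appendix C gives the construction. It extends the observation of Cho et al. that a carry can be recovered from the digits already written. The model must also locate the cell of the input before it writes anything. It does so by finding the highest column at which each defining inequality is decided.

### 3.2 Stable Transformers Are Automata Along the Significance Axis

A *transcript* is a prompt followed by an initial segment of the model's response. We read it as a word with one letter per column, starting from column $-1$.

**Theorem 3.4.** *The transcripts of an $\eta$-stable coupled Transformer form a regular language. The number of automaton states has a computable bound in terms of $k$, $b$, the size, and integer upper bounds on $1/\eta$ and $|\gamma|$.*

Attention can count without bound, and it passes information in both directions along the columns. The proof in Appendix D shows that every long word nevertheless contains a block whose deletion looks like a small score perturbation, for all continuations at once.

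**Corollary 3.5.** *Fix any base $b$. No stable coupled Transformer solves $xy$, $\lfloor x/y\rfloor$, $x\bmod y$, $\gcd(x,y)$ or $\lfloor\sqrt x\rfloor$, whatever the convention for $y=0$. For a constant $d\ge1$, one solves $\lfloor x/d\rfloor$ if and only if $d$ divides a power of $b$.*

For example, with reversed decimal responses, division by 8 is solvable and division by 3 is not.

**Corollary 3.6.** *Fix $f$, $b$ and the response format of Theorem 3.3. Given bounds on the size, $1/\eta$ and $|\gamma|$, one can compute $n_0$ with the following property. Every $\eta$-stable coupled Transformer within these bounds that is correct for all $n\le n_0$ is correct for all $n$.*

## 4 Position Coupling Beyond Stable Models

Could exact counting, or a different alignment of the IDs, produce nonlinear arithmetic? To address this, we define a *generalized coupled Transformer*. It is built for one length $n$, need not be stable, and has the following freedoms.

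- Its initial states may depend arbitrarily on the token and its place in the sequence.
- Each operand and the response may be written in either digit order.
- Each number receives consecutive columns, increasing or decreasing, from any starting column. The other tokens receive arbitrary columns.

The layout does not depend on the digit values. The model generates a fixed number of tokens, with a non-digit read as 0, and so computes a function on $[0,b^n)^k$.

**Theorem 4.1.** *Fix $k$, a size bound $s$, and independent bases $a,b$. There are integers $q,B\ge1$ such that every $\varepsilon>0$ admits $c>0$ and $K$ with the following property.*

*Let $X\ge1$. In each base, suppose that a generalized coupled Transformer of size at most $s$ is defined on $[0,X)^k$ and differs from $f$ on at most a fraction $\delta$ of this cube.*

*(a) For all but an $\varepsilon$ fraction of $x\in[0,X)^k$, there are integers $\sigma_1(x),\dots,\sigma_k(x)\in[-B,B]$ such that*
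$$f(x+qt\,\mathbf e_i)=f(x)+t\,\sigma_i(x)\qquad\text{for all }i\text{ and all integers }|t|\le c\min(X,1/\delta).$$

*(b) If $\delta=0$, then $[0,X)$ splits into at most $K$ intervals with the following property. Outside an $\varepsilon$ fraction of the cube, $f$ agrees with a function that is affine on each product of these intervals intersected with each residue class modulo $q$. All its slopes lie in $\frac1q\{-B,\dots,B\}$.*

The constants do not depend on $X$, the weights or the layout. For $f(x,y)=xy$ the first difference is $qy$, so (a) fails when $X$ is large and $\delta$ is small. The proof is in Appendix F.

## 5 Conclusion

For stable fixed-precision Transformers, position coupling solves exactly the piecewise-affine tasks in every base, and four layers reach the whole class. Without stability, and with any alignment of consecutive IDs, bounded models that are correct in two independent bases remain affine on most of the input space.

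**Limitations & Future Directions.** Our results concern what a model can represent and what finite data can certify. They do not analyze gradient descent. They do not cover scratchpads, several levels of IDs, or width and precision that grow with $n$. In particular, the model cannot carry an unbounded position ID through its value vectors.

Theorem 4.1 is a necessary condition only: it leaves an exceptional set and does not bound the constant terms. An exact characterization without stability remains open.

## Appendix A. Background

### A.1 Classical Results

A subset of $\mathbb N^d$ is *$b$-recognizable* if the base-$b$ spellings of its members form a regular language. The coordinates are written in parallel, least significant digit first, with any amount of zero-padding. We use the following facts. See Bruyère et al. (1994) for the first two.

- **Closure.** A set that is first-order definable from addition and $b$-recognizable relations is $b$-recognizable.
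- **Cobham (1969), Semenov (1977).** A set recognizable in two independent bases is definable in Presburger arithmetic, the first-order theory of $(\mathbb N,+)$.
- **Presburger; Ginsburg and Spanier (1966).** Presburger-definable sets are exactly the Boolean combinations of integer linear inequalities and congruences. They are also exactly the finite unions of *linear sets* $g_0+\mathbb Ng_1+\dots+\mathbb Ng_t$.
- **Van der Waerden.** For a given number of colors and a given length, every coloring of a sufficiently long interval contains a monochromatic arithmetic progression of that length.

### A.2 Related Works

**Length generalization.** Huang et al. (2025) identify local and periodic limit Transformers as the models that their idealized learner extrapolates. They prove a logarithmic communication bound across a cut in the token sequence. Coupling removes that bottleneck, and Lemma F.1 adapts their idea to a window of columns. Golowich et al. (2025) give sufficient conditions for extrapolation that cover coupled IDs. Theorem 3.1 gives a condition on the task that is both necessary and sufficient.

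Yang et al. (2026) show that exact counting admits no computable training-length bound, while fully fixed-precision attention admits an exponential one. Corollary 3.6 obtains a computable bound from stability, with exact sums and coupled IDs.

**Arithmetic expressivity.** Feng et al. (2024) rule out multiplication at polynomial size when all arithmetic has constant precision. They also construct a logarithmic-precision multiplier of quadratic width. Neither result applies to our model, which has fixed size but exact attention sums.

**Noise and automata.** The principle that noise tolerance forces regularity appears in Maass and Orponen (1998) for recurrent analog systems. Hahn (2020) uses the small influence of one token on soft attention. The restriction on moduli in Theorem 3.1 parallels facts about star-free sets of integers (de Luca and Restivo, 1986).

**Two bases.** Appendix F takes from Krebs (2018) the idea of comparing nearby powers of the bases. Mol et al. (2018) made that argument quantitative for automata, and Bell (2005) proved a Cobham theorem for regular sequences. Those results assume a fixed number of states or a fixed dimension, which unstable Transformers need not have. We therefore prove what we need directly.

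## Appendix B. Column-wise Form of the Architecture

Arrange the sequence in a table. Each operand is a row, the response is a row, and each non-digit token of the prompt has its own row. The *letter* of a column lists its token or blank in each row, together with the column number modulo $\pi$. The *state* of a column at a given layer consists of its letter and the states of its tokens. Let $\Gamma$ be the finite set of states of nonblank columns.

At a given layer, let $\omega_i$ list the states of columns $i-r,\dots,i+r$. Let $\mathbf c_i^-,\mathbf c_i^+\in\mathbb N^\Gamma$ count the states in columns below $i-r$ and above $i+r$. The constants in this section depend only on $k$, the base and the size.

**Lemma B.1.** *In layer $l$, the next state of column $i$ is $\Psi_{l,n}(\omega_i,\mathbf c_i^-,\mathbf c_i^+)$, for a map defined on all real count vectors. Fix a set of $N\ge2$ pairs $(\mathbf c^-,\mathbf c^+)$. As $n,\mathbf d^-,\mathbf d^+$ vary, the maps*
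$$(\omega,\mathbf c^-,\mathbf c^+)\mapsto\Psi_{l,n}(\omega,\mathbf c^-+\mathbf d^-,\mathbf c^++\mathbf d^+)$$
*have at most $N^{O(1)}$ distinct restrictions to these pairs. Both statements also hold if the vectors count all columns below and above $i$.*

*Proof.* Whether one token precedes another is determined by their rows and the sign of their offset. Hence each numerator and denominator in (1) is affine in $(\mathbf c_i^-,\mathbf c_i^+)$, with coefficients determined by $l$, $n$ and $\omega_i$.

Testing for a zero denominator and comparing the quotient with a threshold are sign tests of affine functions. The next state is therefore a fixed function of $\omega_i$ and $O(1)$ such signs.

Affine functions in bounded dimension induce $N^{O(1)}$ sign patterns on $N$ points, since the patterns are faces of an arrangement of $N$ hyperplanes. For the last statement, subtract the nearby columns, which are listed in $\omega_i$. ∎

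## Appendix C. Formal Construction of the 4-Layer Transformer

We prove Theorem 3.3. Choose $e$ with $q\mid b^e$. Choose $e'\ge1$ such that $f(x)<b^{n+e'}$ on $[0,b^n)^k$ for all $n$, and put $m(n)=n+e'$. A correct sequence then has at most $C_0n$ tokens for a constant $C_0$. We take $r$ larger than every finite offset used below.

### C.1 Stable Attention Heads

Given a state and an offset, call a token other than $\mathtt{BOS}$ a *match* if it has that state and offset. Give weight $A^2n^2$ to matches, $An$ to $\mathtt{BOS}$, and 1 to every other token. Use value 0 on $\mathtt{BOS}$ and value 1 elsewhere.

Under any $\eta$-perturbation, the unrounded output is at least $1-e^{2\eta}/A$ if a match is visible. Otherwise it is at most $e^{2\eta}C_0/A$. For large $A$, rounding at $1/2$ separates the two cases. With one head per pair, a layer tells each token exactly which pairs of state and offset occur up to that token.

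### C.2 Layer 1: Identifying the Operands

One head gives weight $An$ to $\mathtt{BOS}$ and to the commas, and weight 1 elsewhere. Its value is the indicator of $\mathtt{BOS}$. In operand $t$, its output is arbitrarily close to $1/t$ when $A$ is large and $\eta$ is small. Since $t\le k$, rounding recovers $t$. A test for a visible `=` identifies the response tokens.

### C.3 Layers 2 and 3: Deciding the Inequalities

We treat all inequalities defining the cells in parallel. Consider $\lambda\cdot x+\lambda_0\ge0$, and set
$$B_0=1+\|\lambda\|_1+|\lambda_0|,\qquad S_i=\lambda\cdot\lfloor x/b^i\rfloor.$$
Then $S_n=0$, and we have two implications.

- If $|S_i|>B_0$, then $\lambda\cdot x+\lambda_0$ has the sign of $S_i$, because it differs from $b^iS_i$ by at most $b^iB_0$.
- If $|S_{i+1}|\le B_0$, then $|S_i|\le bB_0+(b-1)B_0<2bB_0$.

Choose $R$ with $b^R>4bB_0$. Let $\tilde S_i$ be the representative of $S_i$ modulo $b^R$ with $-b^R/2<\tilde S_i\le b^R/2$. It depends only on the operand digits in columns $i,\dots,i+R-1$, where absent digits count as 0. *Flag* column $i\in[0,n)$ if $|\tilde S_i|>B_0$.

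Downward induction gives $\tilde S_i=S_i$ at and above the highest flagged column, and everywhere if no column is flagged. So the highest flag gives the sign of $\lambda\cdot x+\lambda_0$. If there is no flag, then $\lambda\cdot x=\tilde S_0$.

In layer 2, the token of the last operand in column $i$ computes $\tilde S_i$. All the required digits are visible to it. The token `=` computes $\tilde S_0$ and $x\bmod q$ from the lowest columns.

In layer 3, each flagged token tests for another flag at a positive offset, including $+\infty$. If there is none, it marks itself as the highest.

### C.4 Layer 4: Producing the Next Token

The token `=` and all response tokens read the marked tokens and the data stored at `=`. This determines the cell of $x$. On that cell, $y=f(x)$ satisfies $b^ey=\lambda\cdot x+\lambda_0$ for known integer coefficients. Define
$$\kappa_i=\frac{\lambda\cdot(x\bmod b^{i+e})+\lambda_0-b^e(y\bmod b^i)}{b^{i+e}}.$$
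Then $\lfloor y/b^i\rfloor=\kappa_i+\lambda\cdot\lfloor x/b^{i+e}\rfloor$. Thus $\kappa_i$ is an integer, and digit $i$ of $y$ is determined by $\kappa_i$ and the operand digits in column $i+e$.

Choose $R'$ with $(\|\lambda\|_1+b^e+|\lambda_0|)b^{-R'}<1/2$ for every cell. The token in column $i-1$ finds $\kappa_i$ as follows.

- If $i\le R'$, it reads $i$ from its offset to `=` and evaluates the formula exactly.
- If $i>R'$, it drops $\lambda_0$ and all digits below column $i-R'$. The remaining expression depends only on nearby visible digits and their offsets. It lies within less than $1/2$ of $\kappa_i$, so rounding gives $\kappa_i$.

The token predicts $\mathtt{EOS}$ instead if it sees no operand digit at an offset greater than $-e'$. This first happens at $i=n+e'$.

Every rounded head output is unchanged by sufficiently small perturbations, so the model is stable. ∎

## Appendix D. Regularity of Stable Transformers

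We prove Theorem 3.4 through a deletion lemma. Let $G$ bound $|\gamma|$. Constants may now also depend on $\eta$ and $G$, and all of them are effective.

**Lemma D.1.** *For an $\eta$-stable model there is $\ell_0$ with the following property. Let $u$ be a word of $\ell\ge\ell_0$ column letters, and let $I$ be an interval of at least $\ell/2$ of its columns. One can delete a nonempty block inside $I$ to obtain $u'$ such that, for every word $v$,*
$$uv\text{ is a transcript}\iff u'v\text{ is a transcript}.$$
*If $u$ has period $\pi$ on $I$, the block can be taken to have length $\pi$.*

*Proof.* Call a word *well-formed* if it spells a prompt followed by some digits and possibly a final $\mathtt{EOS}$. For words of length at least two, this depends only on the first letter and the set of adjacent pairs of letters.

A *run* on a well-formed word is the collection of its states at all layers. Column $i$ *passes* if column $i+1$ has no response token, or if that token is the one predicted in column $i$. By stability and causality,
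$$\text{in any }\eta\text{-perturbed run, all columns pass if and only if the word is a transcript.}\tag{2}$$
Indeed, if the word is not a transcript, its first wrong response token follows a correct prefix. Every perturbed run therefore rejects that token.

**Step 1. There are few rounded runs.** Let $\langle\cdot\rangle$ round each positive coordinate down to a power of $e^{\eta/2}$ and leave zeros unchanged. Suppose $uv$ is well-formed. For a column $i$ of $u$, split $\mathbf c_i^+=\mathbf c_i^{u}+\mathbf c_i^{v}$ into the contributions of $u$ and $v$.

In the *rounded run*, such a column uses the counts $\langle\mathbf c_i^-\rangle$ and $\langle\mathbf c_i^{u}\rangle+\mathbf c_i^{v}$. Columns of $v$ use exact counts. This is an $\eta/2$-perturbed run.

As $v$ varies, the rounded run has only $(\log\ell)^{O(1)}$ possible restrictions to $u$. To see this, fix the states on $u$ at one layer. Except in the last $r$ columns of $u$, the window $\omega_i$ is then fixed, and $\mathbf c_i^v$ does not depend on $i$. The pairs $(\langle\mathbf c_i^-\rangle,\langle\mathbf c_i^u\rangle)$ lie in a fixed set of size $(\log\ell)^{O(1)}$. Lemma B.1 leaves $(\log\ell)^{O(1)}$ possibilities for the next layer, and the last $r$ columns contribute a constant factor. Multiplying over the $L$ layers gives the claim.

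**Step 2. A long interval is quiet for every continuation.** Call column $i$ of $u$ an *event* if, in some layer of some rounded run, its pair $(\langle\mathbf c_i^-\rangle,\langle\mathbf c_i^u\rangle)$ differs from that of column $i-1$. Also count the last $r$ columns as events.

Each coordinate is monotone in $i$, so each run contributes $O(\log\ell)$ events. These events depend only on the restriction of the run to $u$. By Step 1, $I$ contains an event-free interval $J$ of length $\ell/(\log\ell)^{O(1)}$.

For fixed $v$, every layer acts on $J$ through a single function of $\omega_i$. Define the *context* of a column as the letters within distance $(L+1)r$ of it. Remove $(L+1)r$ columns from each end of $J$. In the remaining interval, columns with equal contexts have equal windows $\omega$ at every layer of every rounded run.

**Step 3. Choosing the block.** Let $D\ge\pi$ bound the number of contexts. Choose $M>D$ with
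$$(1+G)\,|\log(1-D/M)|\le\eta/2.$$
In the remaining interval, mark the first $M$ and the last $M$ occurrences of each context. For large $\ell$ there is an unmarked stretch of $D+1+2r$ columns. Among its middle $D+1$ columns, two columns $i<j$ have equal contexts. In the periodic case we may take $j=i+\pi$.

Delete columns $i,\dots,j-1$. This choice does not depend on $v$. Every deleted context occurs at least $M$ times on each side of the stretch. The first letter and the set of adjacent pairs are preserved, so $u'v$ is well-formed exactly when $uv$ is.

**Step 4. The deletion is a small perturbation.** Fix a well-formed $uv$ and delete the same columns from its rounded run. Since $\omega_i=\omega_j$ at every layer, each surviving column keeps its window.

For a surviving column, one count vector is unchanged and the other loses the deleted states. Each affected coordinate was at least $M$ and decreases by at most $D$. So every nonzero count changes by a factor between $1-D/M$ and 1, and zero counts stay zero. The same bound holds for the operand length: it changes only if a deleted column contains operand digits, and then $n\ge M$.

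Let $n'$ be the new operand length. On $u'v$, multiply each weight by $(n/n')^{\gamma}$. For a key at infinite offset, also multiply by the ratio of the count used in the old rounded run to the new true count, for that key's column state and side. Every combined factor lies between $e^{-\eta}$ and $e^\eta$.

These factors reproduce every old numerator and denominator in (1). By induction on the layers, the surviving states form an $\eta$-perturbed run on $u'v$.

Surviving columns pass exactly when they did before. Each deleted column has a surviving copy with the same window. Now (2) proves the lemma. ∎

*Proof of Theorem 3.4.* By Lemma D.1, every word has the same accepted continuations as some word shorter than $\ell_0$. The Myhill–Nerode theorem gives an automaton with at most one state for each such word. ∎

*Proof of Corollary 3.6.* Compare the given model with the model of Theorem 3.3. Their transcript languages have automata with at most $N_1$ and $N_2$ states, for computable $N_1,N_2$. If the languages differ, they differ on a word of length at most $N_1+N_2$. The models then respond differently to a prompt with $n\le N_1+N_2$. Take $n_0=N_1+N_2$. ∎

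## Appendix E. Proof of the Characterization

**Organization of the Proof.** Regularity makes the graph of $f$ recognizable (E.1). Deleting one period gives a continuity property of $f$ (E.2). That property removes every modulus coprime to the base (E.3). We then combine the two bases (E.4).

### E.1 Recognizability

**Lemma E.1.** *If a stable coupled Transformer solves $f$ in base $b$, then the graph of $f$ is $b$-recognizable.*

*Proof.* Keep the transcripts that contain $\mathtt{EOS}$. Remove their first column, forget the residues modulo $\pi$, and replace blanks and $\mathtt{EOS}$ by 0. Then allow final all-zero columns to be added or removed. Each operation preserves regularity, and the result is the set of spellings of the graph. ∎

### E.2 A Continuity Property

**Lemma E.2.** *Suppose a stable coupled Transformer with period $\pi$ solves $f$ in base $a$. Put $A=a^\pi$ and $R_N=(A^N-1)/(A-1)$. Let $x_0\in\mathbb Z^k$ and $h\in\mathbb N^k$ be such that $x_N=x_0+R_Nh$ lies in $\mathbb N^k$ for large $N$. Then, for every $j$ and all sufficiently large $N$,*
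$$f(x_{N+1})\equiv f(x_N)\pmod{a^j}.$$

*Proof.* Consider one coordinate, and write $h=(A-1)h_1+z$ with $0\le z\le A-2$. With $d=x_0-h_1$, we have $x_N=h_1A^N+zR_N+d$. For a large fixed $t$, the base-$A$ numeral of $x_N$ has one of two forms.

- If $z>0$ or $d\ge0$, it is the numeral of $h_1$, then $N-t$ copies of $z$, then the $t$-digit numeral of $zR_t+d$.
- Otherwise $h_1\ge1$. It is then the numeral of $h_1-1$, followed by $N-t$ copies of $A-1$, followed by the $t$-digit numeral of $A^t+d$.

Pad the leading parts of all coordinates to a common fixed length. Take the transcript for $x_{N+1}$ with the first $j$ response tokens, or the whole response if it is shorter. This word has period $\pi$ outside boundedly many columns at its two ends.

Apply Lemma D.1 with empty $v$ to delete one period. The result is a transcript for $x_N$ with the same response tokens. ∎

### E.3 Removing Congruences

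**Lemma E.3.** *Suppose the graph of $f$ is Presburger-definable, and stable coupled Transformers solve $f$ in each base of a nonempty finite set $\mathcal B$. Then $f$ is $q_0$-piecewise affine for some $q_0$ dividing a power of $\gcd\mathcal B$.*

*Proof.* **Step 1. Affine pieces.** This step is classical; see also Finkel and Leroux (2026). Consider a linear set inside the graph. An integer relation among the input parts of its generators also holds among their output parts. Otherwise the positive and negative parts of the relation would give two outputs for one input. So $f$ is affine, with rational coefficients, on the projection of this linear set.

Describe these finitely many projections by inequalities and by congruences modulo a common $q$. The truth patterns of the inequalities partition $\mathbb N^k$ into the integer points of rational polyhedra $\Pi\subseteq\mathbb R_{\ge0}^k$. On each $\Pi$, the function $f$ is affine in each residue class modulo $q$.

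We may assume that each $\Pi$ contains an integer point and has the same dimension as its recession cone. If the dimensions differ, some integer linear form vanishes on the cone and is nonconstant on $\Pi$. This form is bounded on $\Pi$, so it splits the integer points into finitely many slices of lower dimension. We repeat this as needed.

Fix $\Pi$. Let $V$ be its affine hull and let $\Lambda=\mathbb Z^k\cap(V-V)$. The residue classes modulo $q$ in $V\cap\mathbb Z^k$ are cosets $\kappa$ of $q\Lambda$. Since $\Pi$ contains arbitrarily large balls of $V$, there is a unique rational affine function $\varphi_\kappa$ on $V$ that agrees with $f$ on $\kappa\cap\Pi$. If $\Pi$ is a point there is nothing more to show, so assume it is not.

**Step 2. Comparing residue classes.** Let $a\in\mathcal B$. Write $q=q_aq'$, where $q_a$ divides a power of $a$ and $\gcd(q',a)=1$. We claim that $\varphi_\kappa=\varphi_{\kappa'}$ whenever $\kappa'-\kappa\subseteq q_a\Lambda$.

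Choose $h\in\kappa'-\kappa$ in the relative interior of the recession cone, so that $h\in\mathbb N^k$. Take any $x_0\in\kappa$, and define $A,R_N,x_N$ as in Lemma E.2. Then $x_N\in\Pi$ for large $N$.

For infinitely many $N$ we have $A^N\equiv1\pmod{q'(A-1)}$, and hence $R_Nh\in q\Lambda$. Since $R_{N+1}=AR_N+1$, these $N$ satisfy $x_N\in\kappa$ and $x_{N+1}\in\kappa'$.

Let $p$ be a prime dividing $a$. In the $p$-adic metric, both $x_N$ and $x_{N+1}$ tend to $\zeta=x_0-h/(A-1)$. By Lemma E.2, $f(x_{N+1})-f(x_N)$ tends to 0. Therefore $\varphi_\kappa(\zeta)=\varphi_{\kappa'}(\zeta)$. As $x_0$ ranges over $\kappa$, these points affinely span $V$, which proves the claim.

**Step 3. Integer coefficients.** Let $q_0=\gcd_{a\in\mathcal B}q_a$, which divides a power of $\gcd\mathcal B$. By Step 2 and Bézout's identity, $\varphi_\kappa$ depends only on $\kappa$ modulo $q_0\Lambda$.

So for $x_0\in\Pi\cap\mathbb Z^k$, a single affine function $\varphi$ agrees with $f$ on $\Pi\cap(x_0+q_0\Lambda)$. It takes integer values on arbitrarily large balls of this coset. Hence $h\mapsto\varphi(x_0+q_0h)-\varphi(x_0)$ is a homomorphism $\Lambda\to\mathbb Z$.

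The lattice $\Lambda$ is a direct summand of $\mathbb Z^k$, so this homomorphism equals $h\mapsto\lambda\cdot h$ for some $\lambda\in\mathbb Z^k$. On the cell we obtain $q_0f(x)=\lambda\cdot(x-x_0)+q_0f(x_0)$. ∎

### E.4 Completing the Proofs

*Proof of Theorem 3.1.* Assume statement 1. By Lemma E.1 and the Cobham–Semenov theorem, the graph of $f$ is Presburger-definable. Lemma E.3 with $\mathcal B=\{a,b\}$ gives statement 2. Theorem 3.3 shows that 2 implies 3, and 3 implies 1 trivially. ∎

*Proof of Corollary 3.5.* A function with a recognizable graph grows at most linearly. Otherwise its output would extend beyond its input by more columns than the automaton has states. Pumping those columns would give a second output for the same input.

By Lemma E.1, this excludes $xy$. Each of $\lfloor x/y\rfloor$, $x\bmod y$ and $\gcd(x,y)$ defines divisibility in first-order logic, and hence defines $\operatorname{lcm}(x,x+1)=x^2+x$. The least $x$ with $\lfloor\sqrt x\rfloor=y$ is $y^2$. The closure property excludes these four functions.

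Finally, $\lfloor x/d\rfloor$ is Presburger-definable and $d$-piecewise affine. Its slope on any infinite cell is $1/d$, so it is $q$-piecewise affine only if $d\mid q$. Apply Theorem 3.3, and Lemma E.3 with $\mathcal B=\{b\}$. ∎

## Appendix F. Affine Structure Without Stability

**Organization of the Proof.** We first show that a window of columns interacts with the rest of the sequence through polynomially many patterns (F.1). For one operand, this property in two bases forces affine behavior on long intervals (F.2). We then pass to several operands and prove Theorem 4.1 (F.3).

### F.1 Splicing Two Computations

Call $g:[0,\beta^n)\to\mathbb Z$ *$C$-narrow in base $\beta$* if the following holds whenever $m\ge0$, $\ell\ge1$ and $m+\ell\le n$. Write $x=y+\beta^mu$, where $0\le u<\beta^\ell$ and digits $m,\dots,m+\ell-1$ of $y$ vanish. Then there is $j\ge0$, and a partition of the pairs $(u,y)$ into at most $C\ell^C$ product sets, such that on each product set
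$$g(x)=\beta^jg_1(u)+g_2(y),\qquad g_1(u)\in[0,\beta^\ell).\tag{3}$$
The functions $g_1,g_2$ may depend on the product set.

**Lemma F.1.** *Fix all but one operand of a generalized coupled Transformer of size at most $s$ in base $\beta$. The resulting function is $C$-narrow, where $C$ depends only on $k,\beta,s$.*

*Proof.* Let $W$ be the $\ell$ consecutive columns that hold the digits of $u$. We use the version of Lemma B.1 that counts all columns on each side. The *signature* of a completed computation records its first response token and, for every layer:

1. the states within distance $r$ of either boundary of $W$, on both sides;
2. the count vector of the states in $W$;
3. the map $\Psi$, shifted by the counts below and above $W$, and restricted to count vectors with entries in $\{0,\dots,\ell\}$.

By Lemma B.1 there are at most $C\ell^C$ signatures.

Take two computations with the same signature. Combine the columns inside $W$ from the first with the columns outside $W$ from the second. By induction on the layers, every column keeps the state it had in its own computation. For inside columns this follows from items 1 and 3, and for outside columns from items 1 and 2.

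Every response token is still predicted correctly. The first is part of the signature, and each later one is predicted in an adjacent column, so item 1 handles the boundaries. The combined sequence is thus the model's computation on the combined prompt, and it has the same signature.

Each signature class is therefore a product set. A prompt has only one response, so within a class the response digits in $W$ depend only on $u$, and the others depend only on $y$. The digits in $W$ have consecutive significances, which gives (3). ∎

### F.2 One Operand in Two Bases

**Proposition F.2.** *For independent $a,b$ and a constant $C$, there are $q,B$ such that every $\varepsilon>0$ admits $c>0$ and $Y_0$ with the following property. Suppose a $C$-narrow function in base $a$ and one in base $b$ have a common restriction $g$ to an interval $I$ of length $Y\ge Y_0$. Then all but $\varepsilon Y$ points $x\in I$ have an integer $|\sigma|\le B$ such that*
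$$x+qt\in I\quad\text{and}\quad g(x+qt)=g(x)+t\sigma\qquad(|t|\le cY).$$

*Proof.* Extend $g$ by zero outside $I$, and let $\mathsf T$ be the shift $(\mathsf Th)(t)=h(t+1)$. Ranks are taken over $\mathbb Q$ unless stated otherwise.

**Step 1. Few independent windows.** There is a function $\rho(U)=O((\log U)^C)$, depending only on $a,b,C$, with the following property. If $P$ is a power of $\beta\in\{a,b\}$, $U\ge2$, and $[x_0,x_0+(U+4)P)\subseteq I$, then
$$\dim\operatorname{span}\bigl\{(g(x_0+uP+t))_{0\le t<5P}:0\le u<U\bigr\}\le\rho(U).\tag{4}$$

Indeed, these windows meet at most $U+5$ consecutive aligned tiles of length $P$. The tiles lie in at most two aligned blocks of $\beta^\ell$ tiles, where $\ell=\lceil\log_\beta(U+5)\rceil$, reduced if the domain is smaller.

By (3), the matrix $(u,y)\mapsto g(y+Pu)$ of the narrow function is a sum of at most $C\ell^C$ matrices of rank at most two. So the tiles span at most $4C\ell^C$ dimensions. Each window is a fixed restriction of a concatenation of at most six tiles, which proves (4).

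Fix $U_0$ with $\rho(U_0)<U_0$, and put $M=\max(a,b)$. Given $\varepsilon$, choose $U$ with $\rho(U)^2\le\varepsilon U/2$, and put $\theta=1/((U_0+4)MU^2)$. Let $P$ be a power of $a$ and $Q$ a power of $b$ with
$$P<Q\le(1+\theta)P.\tag{5}$$
Until Step 5, fix $x_0$ with $[x_0,x_0+(U+4)Q)\subseteq I$.

**Step 2. Most windows satisfy a recurrence.** Put $g_u(t)=g(x_0+uP+t)$, and let the variable $z$ act as $\mathsf T^{Q-P}$. Then $z^ug_u(t)=g(x_0+uQ+t)$.

Let $\mathcal M\subseteq\mathbb Q(z)^U$ be the $\mathbb Q(z)$-span of two families of vectors, with all $c_u$ rational:

- the vectors $(c_u)_u$ for which $\sum_uc_ug_u$ vanishes on $[0,5P)$;
- the vectors $(c_uz^u)_u$ for which $\sum_uc_uz^ug_u$ vanishes on $[0,5P)$.

Let $\bar{\mathbf e}_u$ be the image of the $u$-th unit vector in $\mathbb Q(z)^U/\mathcal M$. By (4), each of the families $\{\bar{\mathbf e}_u\}$ and $\{z^u\bar{\mathbf e}_u\}$ spans at most $\rho(U)$ dimensions over $\mathbb Q$.

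Fix coordinates on the quotient. For a nonzero vector, let $\operatorname{ord}$ be the least order at $z=0$ of its coordinates. Vectors of distinct orders are independent over $\mathbb Q$. Hence, among the nonzero $\bar{\mathbf e}_u$, both $\operatorname{ord}\bar{\mathbf e}_u$ and $u+\operatorname{ord}\bar{\mathbf e}_u$ take at most $\rho(U)$ values. These two numbers determine $u$. So all but $\rho(U)^2$ indices have $\bar{\mathbf e}_u=0$, and we call those indices *good*.

Let $u$ be good. Choose a basis $\mathbf m_1,\mathbf m_2,\dots$ of $\mathcal M$ from the generators above. It has at most $U$ vectors, with entries of degree less than $U$. Cramer's rule gives polynomials $p\ne0$ and $p_i$, of degree less than $U^2$, such that $p\,\mathbf e_u=\sum_ip_i\mathbf m_i$.

Apply this identity to $(g_0,\dots,g_{U-1})$. Since $U^2(Q-P)\le P$, we get $p(z)g_u=0$ on $[0,4P)$. After removing any power of $z$ from $p$, the recurrence still holds on $[P,4P)$. Thus, on
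$$J_u=x_0+uP+[P,4P),$$
the function $g$ agrees with a two-sided rational linear recurrence sequence $h$. Its order is at most $U^2\theta P$, and its characteristic roots are nonzero.

**Step 3. The recurrence has bounded order.** Let $\mu$ be the minimal polynomial of $h$, and suppose its degree $D$ is positive. Let $P_1$ and $Q_1$ be the least powers of $a$ and $b$ that are at least $D$. Both are at most $MD$, so $(U_0+4)\max(P_1,Q_1)\le P$.

Apply (4) inside $J_u$ with $U_0$ and $P_1$. It gives a nonzero polynomial $F$ of degree less than $U_0$ such that $F(\mathsf T^{P_1})h$ vanishes at $D$ consecutive integers. This sequence is annihilated by $\mu(\mathsf T)$, so it vanishes identically. Therefore $\mu(t)$ divides $F(t^{P_1})$. In the same way, $\mu(t)$ divides $\tilde F(t^{Q_1})$ for a nonzero $\tilde F$ of degree less than $U_0$.

A root $\xi$ of $\mu$ has multiplicity less than $U_0$. There are fewer than $U_0^2$ possible pairs $(\xi^{P_1},\xi^{Q_1})$, and each comes from at most $\gcd(P_1,Q_1)$ roots. Hence
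$$D\le U_0^3\gcd(P_1,Q_1).$$
In lowest terms, the numerator and denominator of $P_1/Q_1$ are therefore at most $MU_0^3$. By independence, this ratio determines $P_1$ and $Q_1$. So $D\le D_0$ for a constant $D_0$ depending only on $a,b,C$.

**Step 4. The recurrence is affine on residue classes.** Adjoin 1 to the roots of $\mu$. A ratio of two of these numbers has degree at most $D_0^2$ over $\mathbb Q$. Let $q$ be a common multiple of the orders of the finitely many roots of unity of such degree.

For a residue $\nu$, the sequence $h_\nu(t)=h(\nu+qt)$ is an exponential polynomial of order at most $D_0$. No ratio of two distinct elements among its bases and 1 is a root of unity.

Take $\beta\in\{a,b\}$, and fix $\ell$ with $\beta^\ell\ge q(C\ell^C+2)$. Every aligned block of length $\beta^\ell$ in $J_u$ has more than $C\ell^C$ points congruent to $\nu$. By (3) with $m=0$, two such points $x$ and $x+q\tau$ lie in the same product set. Hence
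$$g(x+q\tau)-g(x)=\beta^jd,\qquad 1\le\tau<\beta^\ell,\quad |d|<\beta^\ell,$$
where $d$ is an integer and $j$ does not depend on the block.

Color each block by $(x\bmod\beta^\ell,\tau,d)$. The number of colors is bounded. For large $P$, van der Waerden's theorem gives $D_0+1$ equally spaced blocks of one color. So
$$E(t)=h_\nu(t+\tau)-h_\nu(t)-\beta^jd$$
vanishes on $D_0+1$ consecutive terms of an arithmetic progression.

The restriction of $E$ to this progression has order at most $D_0+1$, so it is identically zero. Distinct bases remain distinct under the restriction, so $E$ itself is zero. Every base $\xi\ne1$ has $\xi^\tau\ne1$, so none can occur in $h_\nu$. Thus $h_\nu$ is a polynomial with constant $\tau$-difference. It is affine, with integer slope $\sigma=\beta^jd/\tau$.

This holds for both bases, so $\sigma=a^jd/\tau=b^{j'}d'/\tau'$ with $d,d',\tau,\tau'$ bounded. If $\sigma\ne0$, then $a^j/b^{j'}$ lies in a fixed finite set, and independence bounds $j$. Hence $|\sigma|\le B$, where $B$ depends only on $a,b,C$.

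**Step 5. Covering the interval.** The number $\log a/\log b$ is irrational, and an irrational rotation returns to any open arc with bounded gaps. So the exponents of the powers $P$ that admit (5) have bounded gaps. For large $Y$ we can choose one with
$$c'Y\le P\le\frac{\varepsilon Y}{10(U+4)},$$
where $c'>0$ does not depend on $Y$.

Let $x_0$ start at the left end of $I$ and advance in steps of $UP$, for as long as $[x_0,x_0+(U+4)Q)\subseteq I$. The tiles $x_0+uP+[2P,3P)$ cover all but $2P+(U+4)Q\le\varepsilon Y/2$ points. At most an $\varepsilon/2$ fraction of these tiles have an index that is not good.

A point of any other tile has its whole $P$-neighborhood in $J_u$. Step 4 gives the conclusion with $c=c'/q$. ∎

### F.3 Proof of Theorem 4.1

Take $C$ from Lemma F.1, and $q,B$ from Proposition F.2. We may assume $\varepsilon<1$.

**(a)** Put $\varepsilon'=\varepsilon/(4k)$ and $Y=\lfloor\varepsilon'\min(X,1/\delta)\rfloor$. If $Y$ is below the threshold $Y_0$ for $\varepsilon'$, a small enough $c$ leaves only $t=0$.

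Otherwise, fix a coordinate direction and cut every line of the cube in that direction into segments of length $Y$. The leftover points form at most an $\varepsilon'$ fraction of the cube. The segments on which either model errs form at most a fraction $2\delta Y\le2\varepsilon'$.

On every other segment, $f$ is the common restriction of two narrow functions. Proposition F.2 excludes at most a further $\varepsilon'$ fraction. A union bound over the $k$ directions proves (a), after rescaling $c$.

**(b)** Apply (a) with a small parameter $\varepsilon_1$, and call the points satisfying its conclusion *regular*. To a regular point $x$, attach the affine function
$$\mathcal A_x(y)=f(x)+\frac1q\sum_i\sigma_i(x)(y_i-x_i).$$

Let $y'=y+qt\,\mathbf e_j$ with $2B<|t|\le cX$. Suppose that $y$, $y'$ and all the points $y+q\mathbf e_i$ are regular. Evaluating $f(y'+q\mathbf e_i)$ through $y'$ and through $y+q\mathbf e_i$ gives
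$$\sigma_i(y')-\sigma_i(y)=t\bigl(\sigma_j(y+q\mathbf e_i)-\sigma_j(y)\bigr).$$
The left side has absolute value at most $2B$, and the right side is a multiple of $t$. Both are therefore zero, and $\mathcal A_{y'}=\mathcal A_y$.

Split $[0,X)$ into $K_1=\lceil2/c\rceil$ nearly equal intervals. Together with the residues modulo $q$, they partition the cube into cells. Draw $x$ uniformly from the cube, and draw $x'$ uniformly from the cell of $x$. Move from $x$ to $x'$ one coordinate at a time.

Each intermediate point is uniform on the cube. For large $X$, every step has $|t|\le cX$, and it has $|t|\le2B$ with probability $O(BqK_1/X)$. So $x$ and $x'$ are regular and satisfy $\mathcal A_x=\mathcal A_{x'}$, except with probability at most
$$(k+1)^2\varepsilon_1+O_k(BqK_1/X).$$
This is less than $\varepsilon$ when $\varepsilon_1$ is small and $X\ge X_0$, for a suitable constant $X_0$.

By averaging within each cell, we can choose one affine function per cell, with the required slopes, that agrees with $f$ outside an $\varepsilon$ fraction of the cube. For $X<X_0$, use intervals consisting of single points. Taking $K=\max(K_1,X_0)$ completes the proof. ∎
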